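# On Hash Functions That Outperform Ideal Hashing for Distinct-Value Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The KMV synopsis estimates the number of distinct values (DVs) in a dataset from its $k$ smallest hash values, and its standard analysis assumes an ideal, fully random hash function. Beyer et al. observed that a golden-ratio hash beats this ideal on surrogate keys but is unreliable on other data. We ask whether the gain can be had without the loss. Call a hash function *safe* if, on every dataset, both tails of the KMV estimator are no heavier than under ideal hashing, outside a window of relative width $1/k$. From a table of independent random bits, we build a safe hash function that lowers the relative root-mean-square error on every run of consecutive integers from about $1/\sqrt k$ to $O(\sqrt{\log k}/k)$. No hash function, safe or not, gives this estimator a bound of smaller order for all $k$. We then determine how far the gain extends to keys with a stride. On long arithmetic progressions with stride at most $c\ln k$, the best safe hash function multiplies the worst-case mean-squared error (MSE) by $\max(0,1-1/c)+o(1)$. This barrier comes from exact safety. On a finite key domain, allowing a factor $1+o(1)$ in the MSE bound for arbitrary datasets extends the gain to all strides up to any $Q=o(k/\log^3k)$.

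**Categories and Subject Descriptors:** H.2.4 [Database Management]: Systems; G.3 [Probability and Statistics]

**General Terms:** Theory, algorithms

**Keywords:** KMV synopsis, surrogate keys, negative dependence

## 1. INTRODUCTION

A synopsis warehouse stores a small summary of each data partition and answers DV queries by combining the summaries. Beyer, Haas, Reinwald, Sismanis and Gemulla [6] developed the KMV synopsis for this purpose. They hash each key to $[0,1]$, retain the $k$ smallest values, and estimate the number $D$ of distinct keys by $\hat D_k=(k-1)/U_{(k)}$, where $U_{(k)}$ is the largest retained value. For an ideal hash function they obtain exact error bounds, with relative error about $1/\sqrt k$.

One of their experiments points beyond this model. Knuth's golden-ratio hash [14] was sometimes more accurate than the ideal baseline on two databases with many surrogate keys $1,2,3,\ldots$, because it spreads such keys evenly. On a third database it lost its advantage, and the authors recommended a cipher instead. One hash function must serve all partitions whose synopses are to be combined, so it cannot be selected after inspecting each column. This raises our question. *Can a single hash function be no worse than the ideal one on every dataset and much better on surrogate keys, and to which key patterns can such a gain extend?*

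We show that it can. Our *butterfly hash* requires no change to the synopsis or the estimator. For every dataset and every relative tolerance $\varepsilon\ge1/k$, the confidence bounds of [6] remain valid. On a run of consecutive keys, the relative MSE falls from about $1/k$ to $O(\log k/k^2)$. This order cannot be improved for all $k$ by any hash function. The gain degrades gradually when keys are missing or extraneous.

Surrogate keys often advance by a stride, for example when several servers issue them or rows are dealt to partitions in rotation. Here we find a sharp threshold. As $k\to\infty$, a safe hash function can remove almost all of the MSE on all long progressions of stride up to $\ln k$. On strides up to $c\ln k$, with $c>1$, the largest fraction that it can remove in the worst case is $1/c$. A vanishing relaxation of the MSE guarantee increases the range of strides exponentially, although our construction for that case needs a table as large as the key domain.

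Section 2 discusses earlier work, and Section 3 defines the butterfly hash. Section 4 treats single partitions, Section 5 compound partitions, and Section 6 strides. Section 7 concludes.

## 2. RELATED WORK

### 2.1 Hash Functions for DV Estimation

The KMV synopsis originates in [5]. Under ideal hashing, $\hat D_k$ has minimum variance among unbiased estimators based on the retained hash values [8]. Theoretical work on hash functions for this problem has aimed to approach the ideal. Thorup [18] obtains expected relative error of the ideal order from pairwise independence. Aamand et al. [1] show that tornado tabulation behaves almost like full randomness for such samples. These guarantees do not improve on the ideal.

A multiplicative hash with a random multiplier and offset typically spreads a progression very evenly, by Kesten's theorem [13]. It is pairwise independent, however, so the variance of its sample counts equals the ideal variance. Ertl [10] improves on independent minwise hashing for small sets by correlating the signature components of a key. We instead correlate different keys, and the gain persists for arbitrarily large sets.

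### 2.2 Stratified Samples and Nets

The closest work in purpose is the structure-aware sampling of Cohen, Cormode and Duffield [9], which keeps general sampling guarantees while reducing the error on ranges. Their sample is drawn from the dataset at hand. A warehouse needs one hash function, fixed before the data arrive, that serves all partitions and all sampling rates.

The switching network in our construction is known. It underlies the Thorp shuffle [17], and it generates the dyadic nets studied by Ahmed and Wonka [2]. Owen's scrambled nets [15] give gains on regular integrands at a bounded cost on arbitrary ones. Our safety proof combines the preservation of stable polynomials under random transpositions, due to Borcea, Brändén and Liggett [7], with a theorem of Hoeffding [12]. Our lower bound for runs adapts Roth's method [16].

The construction in Section 6.2 uses the Gram–Schmidt walk [3] in the form given by Harshaw et al. [11]. We apply it by recursive halving, as Bansal and Jiang [4] do with balanced colorings for numerical integration. To our knowledge, neither the domination of ideal hashing for KMV nor the stride threshold has appeared before.

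## 3. THE BUTTERFLY HASH FUNCTION

Keys are nonnegative integers. We identify a partition with its set $A$ of distinct keys and write $D=|A|$. A hash function is a random map $h$ into $[0,1]$, independent of the data. Except in Theorem 5, each $h(v)$ is uniformly distributed. For an interval $I$, let $N_A(I)$ count the keys of $A$ that hash into $I$, and put $N_A(t)=N_A([0,t])$. Then $U_{(k)}\le t$ if and only if $N_A(t)\ge k$. A *run* is a finite set of consecutive integers. Implied constants are absolute unless a dependence is indicated.

Algorithm 1 uses independent fair bits $R_j(\cdot,\cdot)$. This is the same kind of idealization as a fully random hash function. Digits are produced in order of significance, so a scan can discard a key as soon as its prefix exceeds the current $U_{(k)}$.

**Algorithm 1 (Butterfly Hash)**

```
1: input: key v with binary digits v_0, v_1, ... (least significant first)
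2: for j = 0, 1, 2, ... do
3:    y_j = v_j XOR R_j( y_0 ... y_{j-1}, floor(v / 2^{j+1}) )
4: end for
5: h(v) = 0.y_0 y_1 y_2 ... in binary
```

Say that $h$ has the *Bernoulli property* if every $N_A(I)$ is distributed as a sum of $D$ independent Bernoulli variables, not necessarily identical, with total mean $D|I|$.

THEOREM 1. *The butterfly hash has the Bernoulli property.*

PROOF. Each digit is fair given the earlier ones, so the mean is $D|I|$. Choose $w$ with $A\subseteq[0,2^w)$. Before stage $j<w$, represent a key by the string $(y_0,\ldots,y_{j-1},v_j,\ldots,v_{w-1})$. At stage $j$, each pair of strings that differ only in position $j$ is swapped or left alone according to its own fair bit. The map $\pi\colon v\mapsto(y_0,\ldots,y_{w-1})$ is therefore a product of independent transpositions, each present with probability $1/2$.

The later stages attach an independent uniform tail to each $w$-digit prefix $y$. Let $X_y$ indicate that the resulting number lies in $I$. The $X_y$ are independent of one another and of $\pi$, and $h(v)\in I$ if and only if $X_{\pi(v)}=1$.

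Call a polynomial *stable* if it is nonzero whenever all its variables lie in the open upper half-plane $H$. The polynomial $E\prod_y z_y^{X_y}$ is a product of stable affine factors. We obtain $E\prod_v z_v^{X_{\pi(v)}}$ from it by repeatedly replacing a polynomial $G$ by its average $G'$ over an exchange of two variables.

This step preserves stability [7]. To see this, fix the other variables in $H$. Then $G'$ is symmetric and affine in each of the two variables, and $G'(\zeta,\zeta)=G(\zeta,\zeta)$. By the Grace–Walsh–Szegő coincidence theorem, every value of $G'$ on $H^2$ equals $G'(\zeta,\zeta)$ for some $\zeta\in H$, and so is nonzero.

Now set $z_v=z$ for $v\in A$ and let the other variables tend to 1. By Hurwitz's theorem, the nonzero polynomial $E[z^{N_A(I)}]$ has no root in $H$. Its coefficients are nonnegative, so its roots are real and nonpositive. It thus factors into at most $D$ Bernoulli generating functions. □

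For $u\ne v$, let $j(u,v)$ be the highest bit position at which $u$ and $v$ differ. Let $b_j(t)$ be the distance from $t$ to the nearest multiple of $2^{-j}$, so that $b_j(t)\le\min(t,2^{-j-1})$.

THEOREM 2. *For the butterfly hash,*

$$\operatorname{Var}[N_A(t)]=\sum_{u\in A,\ v\notin A}b_{j(u,v)}(t)^2\le Dt(1-t).\tag{1}$$

*If $A$ is a run, then $\operatorname{Var}[N_A(t)]=O(\log(2+tD))$.*

PROOF. For a dyadic interval $J$, let $\psi_J$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Let $J_j$ be the dyadic interval of length $2^{-j}$ containing $t$. The Haar expansion and Parseval's identity give

$$\mathbf 1[x\le t]=t+\sum_{j\ge0}2^jb_j(t)\psi_{J_j}(x),\qquad t(1-t)=\sum_{j\ge0}2^jb_j(t)^2.\tag{2}$$

Let $j=j(u,v)$. The keys $u$ and $v$ use different random bits at every stage, except that they share the bit at stage $j$ if their first $j$ digits agree. In that case their next digits are opposite. Their joint hash density is therefore $1-\sum_{|J|=2^{-j}}\psi_J(x)\psi_J(x')$, and their indicators of $[0,t]$ have covariance $-b_j(t)^2$. Each $u$ has exactly $2^j$ keys $v$ with $j(u,v)=j$. Expanding the variance and using (2) proves (1).

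A run splits at most two aligned blocks of $2^{j+1}$ keys. Hence at most $\min(2\cdot4^j,D2^j)$ pairs in (1) have $j(u,v)=j$. The levels with $2^j\le1/t$ contribute $O(1)$ in total, as do those with $2^j>D$. Each of the $O(\log(2+tD))$ remaining levels contributes at most $1/2$. □

## 4. ACCURACY OF THE KMV ESTIMATOR

When discussing $\hat D_k$, we assume $D\ge k\ge5$ and write

$$\operatorname{err}_k(A)=E\big[(\hat D_k/D-1)^2\big].$$

This quantity includes any bias. Under ideal hashing, $E[U_{(k)}^{-r}]=\prod_{i<r}(D-i)/(k-1-i)$ for integers $r<k$ [6]. Consequently, in the ideal case,

$$\operatorname{err}_k(A)=\frac{D-k+1}{D(k-2)},\qquad E\big[(\hat D_k/D-1)^4\big]=O(k^{-2}).\tag{3}$$

### 4.1 Arbitrary Partitions

Let $F_{k,D}(t)$ be the ideal distribution function of $U_{(k)}$, that is, the probability that a binomial$(D,t)$ variable is at least $k$. We call $h$ *safe* if, for every finite $A$ and all $1\le k\le D$,

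$$
\begin{aligned}
P\{U_{(k)}\le t\}&\le F_{k,D}(t)&&\text{when }t\le(k-1)/D,\\
P\{U_{(k)}\le t\}&\ge F_{k,D}(t)&&\text{when }t\ge k/D.
\end{aligned}\tag{4}
$$

A mixture of safe hash functions is safe.

THEOREM 3. *Every hash function with the Bernoulli property, including the butterfly hash, is safe. For a safe hash function and $\varepsilon\ge1/k$, the probability $P\{|\hat D_k-D|>\varepsilon D\}$ is at most its value under ideal hashing. The expected absolute ratio error exceeds its ideal value by at most $1/k$, and $\operatorname{err}_k(A)$ exceeds its ideal value by at most $1/k^2$.*

PROOF. Let $X$ be a sum of $D$ independent Bernoulli variables with mean $Dt$, let $B$ be binomial$(D,t)$, and let $m$ be an integer. Hoeffding [12, Theorem 4] proved that $P\{X\le m\}\le P\{B\le m\}$ if $m\le Dt-1$, and that the reverse inequality holds if $m\ge Dt$. Taking $X=N_A(t)$ and $m=k-1$ gives (4).

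An overestimate by more than $\varepsilon D$ means $U_{(k)}<(k-1)/((1+\varepsilon)D)$. An underestimate is possible only for $\varepsilon<1$ and means $U_{(k)}>(k-1)/((1-\varepsilon)D)$. This last threshold is at least $k/D$ when $\varepsilon\ge1/k$, so (4) bounds both events. The moment bounds follow by integrating over $\varepsilon$ and bounding the probability by 1 for $\varepsilon<1/k$. □

### 4.2 Surrogate Keys

LEMMA 1. *If $h$ has the Bernoulli property and $\operatorname{Var}[N_A(t)]\le V$ for all $t\le\min(1,2k/D)$, then $\operatorname{err}_k(A)=O((V+1)/k^2)$.*

PROOF. For $\varepsilon\le1/2$, a relative error above $\varepsilon$ forces $N_A(t)$ to deviate from its mean by at least $\varepsilon k/3$ at one of the two thresholds in the preceding proof. Both thresholds are at most $2k/D$. By Bernstein's inequality, the probability is at most

$$2\exp\Big(-\frac{(\varepsilon k/3)^2}{2V+2\varepsilon k/9}\Big).$$

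Integrating against $2\varepsilon\,d\varepsilon$ gives $O((V+1)/k^2)$. By Theorem 3 and the fourth moment in (3), the range $\varepsilon>1/2$ contributes $O(k^{-2})$. □

THEOREM 4. *Suppose that $A$ differs in at most $z\le D$ keys from a union of $r\ge1$ runs. Then the butterfly hash satisfies*

$$\operatorname{err}_k(A)=O\Big(\frac{r\log k}{k^2}+\frac{z}{kD}\Big).$$

PROOF. A pair of keys separated by $A$ is separated by one of the runs or by the set of exceptional keys. Each run has at most $2D$ keys. Theorem 2 therefore gives

$$\operatorname{Var}[N_A(t)]\le O\big(r\log(2+tD)\big)+zt,\tag{5}$$

and Lemma 1 applies. □

### 4.3 A Lower Bound

We next show that giving up safety cannot improve the order of the bound for a single run.

THEOREM 5. *Let $K$ be sufficiently large and let $n\ge K^2$. For every hash function, deterministic or random, there are $k\in[K/2,17K]$ and a run $A$ with $n\le D\le4n$ such that $\operatorname{err}_k(A)=\Omega(\log K/K^2)$.*

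PROOF. Fix a realization of $h$ and put $T=K/n$. For real $a$, let $A_a$ consist of the integers in $[a,4n)$. Define

$$\Delta(a,t)=N_{A_a}(t)-t(4n-a)\quad\text{on }\Gamma=[0,3n]\times[T,4T],$$

and let $\Gamma_0=[n,2n]\times[2T,3T]$. We claim that $\min(|\Delta|,K/2)^2$ has average $\Omega(\log K)$ over $\Gamma$.

Suppose first that $|\Delta|>K/2$ somewhere in $\Gamma_0$. The count is monotone in each argument. Hence $|\Delta|\ge K/4$ throughout a rectangle of sides $n/100$ and $T/100$ with a corner at that point, and the claim follows.

Otherwise, the values of $\Delta$ at the four corners show that the interior of $\Gamma_0$ contains at most $3K$ points $(v,h(v))$. Choose $m$ with $6K\le2^m<12K$. For each $i=0,\ldots,m$, divide $\Gamma_0$ into a $2^i\times2^{m-i}$ grid. At least half of its cells have no point in their interior.

On such a cell, $\Delta(a,t)-at$ is almost everywhere the sum of a function of $a$ and a function of $t$. The product of $\Delta$ with the cell's $2\times2$ checkerboard of signs therefore has average $\pm K2^{-m}/16$ over the cell. The checkerboards of all cells of all the grids are orthogonal. By Bessel's inequality, the average of $\Delta^2$ over $\Gamma_0$ is at least $\frac12(m+1)(K2^{-m}/16)^2$. This proves the claim.

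To pass from counts to estimates, fix $a$ and put $D=|A_a|$, $M(\tau)=N_{A_a}(\tau/D)$ and $x_k=DU_{(k)}$. For $\tau=tD$ we have $\tau\in[K,16K]$ and $|\Delta(a,t)-(M(\tau)-\tau)|\le1$. If $\kappa$ lies strictly between $\tau$ and $M(\tau)$, then $\tau$ lies between $\kappa$ and $x_{\lceil\kappa\rceil}$. Integrating $2|\kappa-\tau|$ over such pairs with $|\kappa-\tau|\le K/2$, in both orders, yields

$$\int_K^{16K}\min(|M(\tau)-\tau|,K/2)^2\,d\tau\le\int_{K/2}^{33K/2}\min(|\kappa-x_{\lceil\kappa\rceil}|,K/2)^2\,d\kappa .$$

For $k=\lceil\kappa\rceil$, the minimum on the right is at most $1+34K|\hat D_k/D-1|$. This follows from $\hat D_k/D=(k-1)/x_k$ by considering $x_k\le34K$ and $x_k>34K$ separately.

Thus $K^2(\hat D_k/D-1)^2$ has average $\Omega(\log K)$ over $a$ and $\kappa$. The averaging weights do not depend on $h$, so we can take expectations and then select one pair. □

## 5. COMBINING SYNOPSES

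The rules of [6] for combining counter-augmented KMV synopses require only a common, collision-free hash function, so they apply unchanged. Let $S$ be the set of all keys in the base partitions and put $D=|S|$. Let $E\subseteq S$ be the set of keys in a compound partition formed by multiset unions, intersections and differences, and put $D_E=|E|$. The estimator of [6] is

$$\hat D_E=\frac{K_E}{k}\,\hat D_k,\qquad K_E=N_E(U_{(k)}),$$

where $U_{(k)}$ and $\hat D_k$ refer to $S$. Its ideal MSE is $D_E(D-k)/k+O(D^2/k^2)$.

LEMMA 2. *Suppose that $h$ is almost surely injective and satisfies:*

*(i) $\|N_B(I)-|B||I|\|_p=O_p(1+\sqrt{|B||I|})$ for every set $B$, interval $I$ and $p\ge2$;*

*(ii) $\|\hat D_k/D\|_3=O(1)$.*

*Then*

$$\operatorname{MSE}[\hat D_E]=(D/k)^2\operatorname{Var}[N_E(k/D)]+O(D^2k^{-7/6}).$$

PROOF. We may assume that $k$ is large. Put $t_0=k/D$, $U=U_{(k)}$ and $\delta=1/100$. There are $O(k^2)$ subintervals of $[0,\min(1,2t_0)]$ whose endpoints are multiples of $1/D$. Apply (i) with $p=1200$, Markov's inequality and a union bound to these intervals. By monotonicity it follows that, with probability $1-O(k^{-10})$,

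$$|N_B(I)-|B||I||=O\big(k^\delta(1+\sqrt{D|I|})\big)$$

for $B\in\{E,S\}$ and all subintervals $I$ of that range.

On this event $|U-t_0|=O(k^{1/2+\delta}/D)$. Moreover, $X=N_E(t_0)-D_Et_0$ is $O(k^{1/2+\delta})$, and

$$K_E=D_EU+X+O(k^{1/4+3\delta/2}).$$

Dividing by $U$ gives $\hat D_E-D_E=X/t_0+O(Dk^{-2/3})$.

Both $\hat D_E\le\hat D_k$ and $X/t_0$ have $L^3$ norm $O(D)$. By Hölder's inequality, the exceptional event adds only $O(Dk^{-5/3})$ to the $L^2$ norm of the remainder. Since $\|X/t_0\|_2=O(D/\sqrt k)$, squaring proves the lemma. □

THEOREM 6. *For the butterfly hash and every compound partition,*

$$\operatorname{MSE}[\hat D_E]=\frac{D^2}{k^2}\sum_{u\in E,\ v\notin E}b_{j(u,v)}(k/D)^2+O(D^2k^{-7/6})\le\frac{D_E(D-k)}{k}+O(D^2k^{-7/6}).$$

PROOF. Pairs of hash values have a joint density, so $h$ is almost surely injective. Condition (i) follows from Theorem 1 and Bernstein's inequality. Condition (ii) follows from Theorem 3 and (3). Now apply Lemma 2 and (1). □

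The remainder is of lower order than the ideal MSE when $D\ge2k$ and $D_E/D$ is bounded below. Taking $E=S$ and using (5) also gives $\operatorname{err}_k(A)\le(z/D+o(1))/k$ in Theorem 4 when $r$ is fixed. For example, a long surrogate-key column with 1% of its keys deleted, in any pattern fixed in advance, has asymptotically at most about 1% of the ideal MSE.

## 6. KEYS WITH A STRIDE

A *progression* of stride $q$ and length $D$ is a set $\{a,a+q,\ldots,a+(D-1)q\}$. The hash functions in this section may depend on $k$ and on a bound $Q$ for the stride, but not on the progression.

### 6.1 The Threshold for Safe Hash Functions

Fix $c>0$ and put $Q=\lfloor c\ln k\rfloor$. Let $\mathcal R_k(h)$ be the supremum of $k\operatorname{err}_k(A)$ over progressions with stride at most $Q$ and length at least $k^2$. For ideal hashing, $\mathcal R_k\to1$. Asymptotic notation in this subsection may depend on $c$.

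The obstruction is that a safe hash function has a bounded amount of negative correlation per key, and must spread it over many key differences. A difference helps only the strides that divide it.

LEMMA 3. *Let $h$ be safe, $k^2\le D\le k^3$ and $tD\le k$. Choose $a$ uniformly from $\{0,\ldots,k^5-1\}$, and independently choose a prime $q\le Q$ with probability proportional to $\ln q$. For the resulting progression $A$ of length $D$, the average of $\operatorname{Var}[N_A(t)]$ is at least $tD(1-1/c-o(1))$, uniformly in $h$, $t$ and $D$.*

PROOF. Let $w_{uv}=t^2-P\{h(u)\le t,\ h(v)\le t\}$. Condition (4) for the larger hash value of a two-key set gives $0\le w_{uv}\le t^2$.

All the progressions lie in $B=\{0,\ldots,n-1\}$, where $n=k^5+QD$. For $d\ge1$, define

$$\mu(d)=\frac{2}{tn}\sum_{u,\,u+d\in B}w_{u,u+d}.$$

Then $0\le\mu(d)\le2t$. Also $\sum_d\mu(d)\le1$, because $\operatorname{Var}[N_B(t)]\ge0$.

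A pair at distance $d$ lies in at most $D$ of the progressions of stride $q$. It lies in none unless $q\mid d$ and $d\le QD$. Put $g(q)=\sum_{d\le QD,\ q\mid d}\mu(d)$. Averaging the variance over $a$ gives at least

$$tD\big(1-t-(n/k^5)g(q)\big)=tD\big(1-g(q)-o(1)\big).$$

Let $\Pi$ be the product of the $\pi(Q)$ primes up to $Q$, and let $G(d)=\gcd(d,\Pi)$. Then

$$\sum_{d\le QD}G(d)\le\sum_{e\mid\Pi}e\,\frac{QD}{e}=QD\,2^{\pi(Q)}.$$

By Jensen's inequality, with any unused mass of $\mu$ assigned the value $G=1$,

$$\sum_{q\le Q\text{ prime}}g(q)\ln q=\sum_{d\le QD}\mu(d)\ln G(d)\le\ln\big(1+2kQ\,2^{\pi(Q)}\big)=\ln k+o(Q).$$

The prime number theorem gives $\ln\Pi\sim Q$. The average of $g(q)$ is therefore at most $1/c+o(1)$. □

THEOREM 7. *For every fixed $c>0$,*

$$\lim_{k\to\infty}\ \inf_{h\text{ safe}}\mathcal R_k(h)=\max(0,\,1-1/c).$$

PROOF. *Upper bound.* For a modulus $L$, take independent butterfly hashes $h_0,\ldots,h_{L-1}$ and put $h(v)=h_{v\bmod L}(\lfloor v/L\rfloor)$. This function has the Bernoulli property.

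If $q\mid L$, a progression of stride $q$ becomes $L/q$ runs in independently hashed residue classes. Theorem 2 and Lemma 1 then give $\operatorname{err}_k(A)=O(L\log k/k^2)$, which is $o(1/k)$ when $L\le k/\ln^2k$. If $q\nmid L$, Theorem 3 gives $\operatorname{err}_k(A)\le(1+o(1))/k$. It therefore suffices to find a random $L\le k/\ln^2k$ that is divisible by each $q\le Q$ with probability at least $\min(1,1/c)-o(1)$.

Let $L_0$ be the product, over the primes up to $\sqrt Q$, of their largest powers not exceeding $Q$. Then $L_0\le Q^{\sqrt Q}=k^{o(1)}$. Represent the primes in $(\sqrt Q,Q]$ by consecutive arcs of a circle, giving each arc the logarithm of its prime as its length. The circumference is $(1+o(1))Q$. Place a uniformly random window of length

$$s=\ln\frac{k}{L_0Q\ln^2k}=(1-o(1))\ln k$$

on the circle, covering the whole circle if $s$ is large enough. Let $L$ be $L_0$ times the primes whose arcs begin in the window.

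Then $L\le L_0Qe^s=k/\ln^2k$, and each of these primes is selected with probability $\min(1,1/c)-o(1)$. Every $q\le Q$ is a divisor of $L_0$ times at most one such prime, as required.

*Lower bound.* Take any sequence of safe hash functions indexed by $k$. Choose $a$ and $q$ as in Lemma 3, and independently choose $\lambda\in[k^2,k^3]$ with $\ln\lambda$ uniform. Let $A_\lambda$ consist of the first $\lfloor\lambda\rfloor$ terms of the progression. With $U_{(k)}$ referring to $A_\lambda$, set

$$Z=\frac{N_{A_\lambda}(k/\lambda)-k}{\sqrt k},\qquad Y=\frac{\lambda U_{(k)}-k}{\sqrt k}.$$

Lemma 3 gives $E[Z^2]\ge1-1/c-o(1)$. By (4), the tails of a count at distance at least 1 from its mean are bounded by binomial tails, so $E[Z^4]=O(1)$. Any subsequence thus has a further subsequence along which $Z$ converges in distribution to some $Z_\infty$ with $E[Z_\infty^2]\ge1-1/c$.

Fix a real $y$, and put $t=(k+y\sqrt k)/\lambda$ and $\lambda'=k/t$. The event $Y\le y$ is the event $N_{A_\lambda}(t)\ge k$. The sets $A_\lambda$ and $A_{\lambda'}$ are nested. Given $a$, $q$ and $\lambda$, the difference $N_{A_\lambda}(t)-N_{A_{\lambda'}}(t)$ therefore has mean $y\sqrt k+O(1)$. Its variance is $O_y(\sqrt k)$, because the covariances are nonpositive. Hence

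$$P\{Y\le y\}=P\{Z'+y+o_P(1)\ge0\},$$

where $Z'$ is defined like $Z$ with $\lambda'$ in place of $\lambda$, and $o_P(1)$ tends to zero in probability.

The laws of $\lambda$ and $\lambda'$ differ by $o(1)$ in total variation, so $Z'$ also converges to $Z_\infty$. It follows that $Y$ converges in distribution to $-Z_\infty$. Finally,

$$\sqrt k\,\big(\hat D_k/\lfloor\lambda\rfloor-1\big)=-Y+o_P(1).$$

By Fatou's lemma, the average of $k\operatorname{err}_k(A_\lambda)$ has lower limit at least $1-1/c$. The supremum $\mathcal R_k(h)$ is at least this average. □

By monotonicity in $Q$, no safe hash function improves the worst case by a constant factor when $Q/\ln k\to\infty$.

### 6.2 Nearly Safe Hash Functions

Lemma 3 relies on every covariance being nonpositive. We now show that a small tolerance changes the answer. We use the following consequence of the Gram–Schmidt walk [11]. For any finite family of vectors $x_v$ of norm at most 1, there are random signs $\sigma_v$, each of mean zero, such that

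$$E\exp\Big\langle\theta,\sum_v\sigma_vx_v\Big\rangle\le\exp(\|\theta\|^2/2)\quad\text{for all }\theta.\tag{6}$$

In particular, the inner product has second moment at most $\|\theta\|^2$ and $L^p$ norm $O_p(\|\theta\|)$.

THEOREM 8. *Let $n,Q\ge1$ and $0<\eta\le1/2$, and let $k$ exceed a suitable absolute constant. There is a hash function on $\{0,\ldots,n-1\}$ such that every set $A$ with $D\ge k$ satisfies*

$$\operatorname{err}_k(A)\le\frac{1+\eta}{k}+O(k^{-7/6}).$$

*If $A$ is a progression of stride at most $Q$, then also*

$$\operatorname{err}_k(A)=O\Big(\frac{Q\log^3k}{\eta k^2}+k^{-7/6}\Big).$$

PROOF. *Construction.* Put $\ell=\lceil\log_2k\rceil$ and $\phi=1/(1+\eta)$. A *block* of stride $q$ and order $i$ is a set $\{a+q(2^im+s):0\le s<2^i\}$ with $0\le a<q$. Stage $j$ uses the blocks with $q\le Q$ and $j\le i\le j+\ell$. Each key lies in exactly $W=Q(\ell+1)$ of them. Let $f_v$ be its incidence vector, let $e_v$ be its own unit coordinate vector, and set

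$$x_v=\big(\sqrt\phi\,e_v,\ \sqrt{(1-\phi)/W}\,f_v\big).$$

Within each class of keys that share their first $j$ hash digits, draw signs satisfying (6) and use them as the next digit. Each digit is fair given the past, so each $h(v)$ is uniform.

For a set $B$ and a dyadic interval $J$ of length $2^{-j}$, put $S_J(B)=\sum_{v\in B}\psi_J(h(v))$. Given the earlier stages, this sum has mean zero. By (6), it is conditionally sub-Gaussian with variance parameter $N_B(J)/\phi$. If $B$ is a disjoint union of $s$ blocks used at stage $j$, it also has variance parameter $sW/(1-\phi)$. Taking $|B|=2$ shows that two keys remain together with probability at most $3/4$ per stage, so $h$ is almost surely injective.

*Variances.* By (2) and the orthogonality of different stages,

$$\operatorname{Var}[N_A(t)]=\sum_j4^jb_j(t)^2E[S_{J_j}(A)^2].$$

Since $E[S_{J_j}(A)^2]\le D2^{-j}/\phi$, this is at most $(1+\eta)Dt(1-t)$.

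Now let $A$ be a progression of stride at most $Q$ and let $t=k/D$. The levels with $2^j>D$ contribute $O(1)$. For $2^j\le D$, the progression consists of at most $2\ell+D/(2^jk)$ blocks used at stage $j$ and fewer than $2^{j+1}$ other keys. Thus

$$E[S_{J_j}(A)^2]=O\big((\ell+D/(2^jk))W/\eta\big).$$

We have $4^jb_j(t)^2\le\min(4^jt^2,1)$. These weights sum to $O(\ell)$ over $2^j\le D$, and their products with $D/(2^jk)$ sum to $O(1)$. Hence $\operatorname{Var}[N_A(k/D)]=O(Q\log^3k/\eta)$.

Both assertions now follow from Lemma 2 with $E=S=A$, once we verify its two conditions.

*Condition (i).* Put $m_j=|B|2^{-j}$ and $\gamma_j=\max_{|J|=2^{-j}}\|N_B(J)\|_p$. The counts in the halves of $J$ are $(N_B(J)\pm S_J(B))/2$, and $\|S_J(B)\|_p=O_p(\sqrt{\gamma_j})$. Therefore $\sqrt{\gamma_{j+1}}\le\sqrt{\gamma_j/2}+O_p(1)$, which gives $\gamma_j=O_p(m_j+1)$.

When $m_j\ge1$, it follows that $\|S_J(B)\|_p=O_p(\sqrt{m_j})$. When $m_j<1$, we use $P\{N_B(J)>0\}\le m_j$ and the Cauchy–Schwarz inequality to get

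$$\|S_J(B)\|_p\le\|N_B(J)\|_{2p}\,m_j^{1/(2p)}=O_p(m_j^{1/(2p)}).$$

The indicator of $I$ has at most two nonzero coefficients in the $\psi_J$ at each level, each of magnitude at most $\min(1,2^j|I|)$. Summing with Minkowski's inequality proves (i).

*Condition (ii).* Let $n_j=N_A(2^{-j})$. Given the past, $n_{j+1}$ has $L^4$ norm at most $n_j/2+O(\sqrt{n_j})$. Its fourth moment is thus at most $n_j^4/10$ once $n_j$ reaches an absolute constant $k_0$. Since $n_j$ is nonincreasing, $E[n_j^4\mathbf 1[n_j\ge k_0]]$ falls by a factor of at least 10 per stage.

Choose $j_0$ with $k/2<D2^{-j_0}\le k$. The bound on $\gamma_j$ gives $E[n_{j_0}^4]=O(k^4)$. For $k\ge k_0$, Markov's inequality gives $P\{U_{(k)}\le2^{-j_0-i}\}=O(10^{-i})$. Hence $E[(\hat D_k/D)^3]=O(\sum_i8^i10^{-i})=O(1)$. □

If $Q=o(k/\log^3k)$, take $\eta=(Q\log^3k/k)^{1/2}$. The relative MSE is then at most $(1+o(1))/k$ on every set and $o(1/k)$ on every progression of stride at most $Q$. The lower bound in Theorem 7 uses only keys below $2k^5$, so the two results can be compared on the same finite domain.

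## 7. SUMMARY AND CONCLUSIONS

The accuracy that Beyer et al. observed on surrogate keys is compatible with their error bounds for arbitrary data. The butterfly hash preserves every confidence bound with tolerance at least $1/k$, and it attains the best order of error on runs that a hash function can guarantee for all $k$. Under exact safety, the full gain extends to strides up to $\ln k$ and then decays as $1/c$ at $c\ln k$. Under an asymptotic MSE guarantee, it extends to strides almost linear in $k$.

These results are analytical, and we report no experiments. We do not claim that $\hat D_k$ remains exactly unbiased, but all our error bounds include its bias. Theorem 5 applies to some synopsis size within a constant factor of a given one, and leaves open what can be gained by tuning the hash function to a single $k$. It also remains open whether the guarantees of Theorem 8 can be obtained from a hash function as simple as Algorithm 1.

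## 8. REFERENCES

[1] A. Aamand, I. O. Bercea, J. B. T. Houen, J. Klausen, and M. Thorup. Hashing for sampling-based estimation. arXiv:2411.19394, 2024.

[2] A. G. M. Ahmed and P. Wonka. Optimizing dyadic nets. *ACM Trans. Graphics*, 40(4), 2021.

[3] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *Proc. STOC*, 2018.

[4] N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. In *Proc. SODA*, 2025.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. In *Proc. RANDOM*, pages 1–10, 2002.

[6] K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla. On synopses for distinct-value estimation under multiset operations. In *Proc. ACM SIGMOD*, 2007.

[7] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

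[8] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *Proc. ACM PODS*, 2014.

[9] E. Cohen, G. Cormode, and N. Duffield. Structure-aware sampling: flexible and accurate summarization. *Proc. VLDB Endow.*, 4(11), 2011.

[10] O. Ertl. SuperMinHash: a new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698, 2017.

[11] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 119, 2024.

[12] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27:713–721, 1956.

[13] H. Kesten. Uniform distribution mod 1. *Ann. of Math.*, 71:445–471, 1960.

[14] D. E. Knuth. *The Art of Computer Programming*, volume 3. Addison-Wesley, 1973.

[15] A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.*, 34:1884–1910, 1997.

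[16] K. F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

[17] E. O. Thorp. Nonrandom shuffling with applications to the game of Faro. *J. Amer. Statist. Assoc.*, 68:842–847, 1973.

[18] M. Thorup. Bottom-k and priority sampling, set similarity and subset sums with minimal independence. In *Proc. STOC*, 2013.
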